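\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prune}{\text{PRUNE}}
\newcommand{\Power}{\text{POWER}}
\begin{document}

\title{Approximate undirected shortest paths and minimum routing cost spanning trees in nearly logarithmic exclusive-write time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be an undirected graph whose edge weights are nonnegative integers written in binary, and let $N$ be the input length. For $1/N\le\epsilon\le1/2$, we compute $(1+\epsilon)$-approximate shortest paths and shortest path trees deterministically in $O(\log N\cdot\log(\epsilon^{-1}\log N))$ time on an EREW PRAM with polynomially many processors. The same bound holds for deterministic space. At $\epsilon=1/\log N$, improving either bound asymptotically would improve the corresponding $O(\log^2n)$ bound for directed reachability.

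For fixed $\epsilon,\delta>0$ and polynomially bounded positive integer weights, a randomized version estimates single-source distances in a graph with $n$ vertices and $m$ edges in $O(\log n\log\log n)$ time with only $O((m+n)n^\delta)$ processors.

For fixed $\epsilon$, we obtain a $(1+\epsilon)$-approximation for the minimum routing cost spanning tree and $(2+\epsilon)$-approximations for its sum-requirement and weighted two-source variants. These take deterministic EREW time, or deterministic space, $O(\log N\log\log N)$.
\end{abstract}

\section{Introduction}
The {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem takes a connected undirected graph with nonnegative edge weights and seeks a spanning tree $T$ minimizing $\sum_{u,v}d_T(u,v)$. It goes back to Hu \cite{Hu74} and is ${\cal NP}$-hard \cite{JLK78}. Wong \cite{Won80} gave a $2$-approximation, and Wu et al.\ \cite{WLB00} gave a polynomial-time approximation scheme. The product-requirement variant (PROCT) also has such a scheme \cite{WCT00b}. The sum-requirement variant (SROCT) and the weighted $2$-MRCT problem have $2$-approximations \cite{WCT00a,Wu02}.

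Chang and Lyuu \cite{CL07} studied how fast these trees can be found in parallel. For unary weights, they achieved ratio $4/3+\epsilon$ for MRCT, and ratio $2+o(1)$ for SROCT and weighted $2$-MRCT, in ${\cal RNC}^2$. Their algorithms find exact shortest paths in nondeterministic logarithmic space, and simulating this costs $O(\log^2n)$ parallel time.

That cost belongs to shortest paths in general. Repeated min-plus squaring has $\log n$ rounds, each taking minima over $n$ midpoints. A concurrent-write PRAM can take such a minimum in constant time, but an exclusive-write PRAM needs $\Omega(\log n)$ time \cite{CDR86}. The same two factors give Savitch's $O(\log^2n)$ space bound \cite{Sav70}. Exact distance is ${\cal NL}$-complete even in undirected graphs (see Tantau \cite{Tan07}), so an exact algorithm cannot do better without progress on directed reachability.

For undirected \emph{connectivity}, the exclusive-read exclusive-write (EREW) time fell to $O(\log n\log\log n)$ \cite{CL95} and then to $O(\log n)$ \cite{CHL01}. The same two bounds were obtained for space \cite{Tri08,Rei08}. For approximate undirected \emph{distances}, Cohen \cite{Coh00} and Elkin and Neiman \cite{EN19} achieve polylogarithmic time with $O(mn^\delta)$ work. Later algorithms achieve polylogarithmic time with nearly linear work \cite{Li20,ASZ20,RGH22}. We know of no published constant-factor approximation on general undirected graphs that runs in $o(\log^2n)$ exclusive-write time with polynomially many processors, or in $o(\log^2n)$ space.

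This paper brings approximate distances within a $\log\log$ factor of connectivity.
\begin{itemize}
\item For binary weights and $1/N\le\epsilon\le1/2$, we find $(1+\epsilon)$-approximate shortest paths in deterministic EREW time, or space, $O(\log N\cdot\log(\epsilon^{-1}\log N))$ (Theorem~\ref{main}). At $\epsilon=1/\log N$ this is optimal unless the bounds for directed reachability can be improved (Theorem~\ref{tight}).
\item For fixed $\epsilon,\delta$ and polynomially bounded positive integer weights, randomization gives single-source distance estimates in $O(\log n\log\log n)$ time with $O((m+n)n^\delta)$ processors (Theorem~\ref{work}).
\item For fixed $\epsilon$, we approximate all three problems of \cite{CL07} deterministically, with binary weights, in EREW time or space $O(\log N\log\log N)$. The ratio is $1+\epsilon$ for MRCT and $2+\epsilon$ for the other two (Theorems~\ref{mrct} and \ref{sroct}).
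\end{itemize}

The starting point is that squaring a graph of degree $\Delta$ costs about $\log\Delta$ in time, and about $\log\Delta$ in additional space. We take increasingly sparse samples of the vertices and compute distances on each sample only inside balls that contain few of its points. Short edges can then be processed at small degree. Long edges must still be carried from one sample to the next, and this requires large degree. We schedule the expensive operations so that they overlap. Along any chain of dependent operations, the logarithms of the degrees sum to $O(\log n\log\log n)$ for fixed $\epsilon$.

Several ingredients are borrowed. The sample hierarchy is that of Thorup and Zwick \cite{TZ05}. Cutting a path at the boundaries of small balls and detouring to sampled vertices comes from the subemulators of Andoni, Stein and Zhong \cite{ASZ20}. We take the detours only rarely. Squaring truncated lists appears in \cite{CDKL19}. The overlapping schedule is modeled on the spanning-tree threads of Chong, Han and Lam \cite{CHL01}, and the space analysis uses rotation maps as in \cite{Rei08}. The new part is the recursion of Definition~\ref{rec}, which preserves distances under such a schedule, and its analysis.

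Section~\ref{defs} fixes notation. Section~\ref{sp} gives the shortest path algorithm, and Section~\ref{few} reduces its processor count. Sections~\ref{secmrct} and \ref{secsroct} treat the routing cost problems, and Section~\ref{concl} concludes. The appendix contains the proofs.

\section{Notations and basic facts}\label{defs}
Graphs are undirected unless stated otherwise, and logarithms are binary. The input graph is $G=(V,E)$, with $n$ vertices, $m$ edges and weight function $w$. We write $w_H$ and $d_H$ for weights and distances in a graph $H$, and $d$ for $d_G$. A walk may repeat vertices. Inputs below a constant size are solved by exhaustive search.

A graph $H$ on $V$ is \emph{sound} if $w_H(uv)\ge d(u,v)$ for each of its edges. In a union of graphs, an edge receives the least of its weights. A spanning tree $T$ is a \emph{$(1+\epsilon)$-approximate shortest path tree} rooted at $s$ if $d_T(s,v)\le(1+\epsilon)d(s,v)$ for every $v$.

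Our PRAMs are uniform, with words of $O(\log N)$ bits.

\begin{definition}
A problem with output of polynomial length is \emph{solvable within $B$} if it can be solved
\begin{itemize}
\item[1.] by a deterministic EREW PRAM in time $O(B)$ with polynomially many processors, and also
\item[2.] by a deterministic Turing machine in work space $O(B)$.
\end{itemize}
\end{definition}

Logspace-computable functions are solvable within $\log N$ \cite{KR90}. They include iterated addition, multiplication, sorting and finding paths in trees. The bounds $B$ used here change only by a constant factor when the input grows polynomially. We may therefore compose a constant number of algorithms, and make polynomially many independent calls at each stage. We also use the fact that $k$ words can be sorted in $O(\log k)$ EREW time with $k$ processors \cite{Col88}.

Random walks on explicit expanders give the following.
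\begin{fact}[\cite{AKS87,GG81}]\label{walks}
For all $b$ and $\Gamma$, there is a map computable in space $O(b+\Gamma)$ that turns a seed of $O(b+\Gamma)$ random bits into $\Gamma$ strings in $\{0,1\}^b$, with the following property. Any fixed set containing at least half of $\{0,1\}^b$ is missed by all $\Gamma$ strings with probability $2^{-\Omega(\Gamma)}$.
\end{fact}

\section{A parallelized $(1+\epsilon)$-approximation for shortest paths}\label{sp}
Until Theorem~\ref{main}, assume that the weights lie in $\{1,\ldots,n^c\}$ and that $n^{-c}\le\epsilon\le1/2$, for a constant $c$. Put
$$L=\lceil\log n\rceil,\qquad \ell=\lceil3\log(L/\epsilon)\rceil,\qquad g=2^\ell,\qquad \eta=1/g,\qquad t=6\ell.$$
Fix a number of levels $J$ with $1\le J\le\lceil L/\ell\rceil$. Then $\ell J=O(L)$.

\begin{definition}
For $0\le j\le J$, let $r_j(x)$ be the least finite $r$ such that at least $g^{j+1}$ vertices are within distance $r$ of $x$. If there is no such $r$, let $r_j(x)=\infty$. Put $N_j(x)=\{v\mid d(x,v)<r_j(x)\}$. A pair $(x,y)$ is \emph{$j$-close} if $d(x,y)$ is finite and at most $r_j(x)/24$.
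\end{definition}
We have $|N_j(x)|<g^{j+1}$ and $r_j(x)\ge1$. Also, $r_j(u)\ge r_j(x)-d(x,u)$ whenever $d(x,u)$ is finite. If $J=\lceil L/\ell\rceil$, then $r_J$ is infinite everywhere, so every connected pair is $J$-close.

We use several samples at each level, indexed by \emph{colors}. No single color has to behave well throughout the graph, which permits a seed of logarithmic length.

\begin{lemma}\label{sample}
A seed of $O(L)$ bits specifies sets $R_{\kappa,i}\subseteq V$, for $\Gamma=O(L)$ colors $\kappa$ and $0\le i\le J$, with membership decidable in space $O(L)$. For at least a $1-1/n$ fraction of the seeds, called \emph{good}, there are sets $V=A_0\supseteq A_1\supseteq\cdots\supseteq A_J$ satisfying the following.
\begin{itemize}
\item[1.] Each $v\in A_i$ has a color $\kappa$ such that $v\in R_{\kappa,i}$ and $|R_{\kappa,i}\cap N_j(v)|\le g^{j-i+4}$ for all $j>i$.
\item[2.] If $r_i(x)$ is finite, some vertex of $A_i$ is within distance $r_i(x)$ of $x$.
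\end{itemize}
\end{lemma}
The sets $A_i$ occur only in the analysis. The algorithm uses the following operations.

\begin{definition}
To \emph{round} a weight is to raise it to the least integer, no smaller than it, that has at most $\ell+1$ significant bits. This multiplies it by at most $1+\eta$.

The graph $H^2$ joins distinct $u,v$ if $H$ has a $u$-$v$ walk with at most two edges. The weight of $uv$ is the least weight of such a walk, rounded.

Let $i<j$. A vertex $u$ \emph{keeps} its neighbor $v$ in $H$ if, for some color $\kappa$, we have $v\in R_{\kappa,i}$ and at most $g^{j-i+4}$ neighbors $z\in R_{\kappa,i}$ of $u$ satisfy $w_H(uz)\le w_H(uv)$. The graph $\Prune_{i,j}(H)$ consists of the edges whose ends keep each other.

The graph $\Power_{i,j}(H)$ results from $t$ repetitions of $H\leftarrow\Prune_{i,j}(H^2)$.
\end{definition}
For every seed, these operations preserve soundness, and $\Prune_{i,j}(H)$ has degree at most $\Gamma g^{j-i+4}=g^{O(j-i)}$. For a good seed, pruning does no harm well inside the radius $r_j$.

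\begin{lemma}\label{power}
Let the seed be good, $H$ be sound, $i<j$ and $x\in V$.
\begin{itemize}
\item[1.] An edge of weight at most $r_j(x)/3$ survives $\Prune_{i,j}$ if both ends lie in $A_i$ at finite distance at most $r_j(x)/6$ from $x$.
\item[2.] Let $P$ be a walk in $H$ that starts at $x$, stays in $A_i$ and has weight at most $r_j(x)/6$. Suppose a subwalk of $P$ has at most $2^t$ edges, weight $\omega$ and distinct ends. Then $\Power_{i,j}(H)$ joins these ends by an edge of weight at most $(1+\eta)^t\omega$.
\end{itemize}
\end{lemma}

We now define the algorithm. The graph $F_{i,j}$ will join each $j$-close pair in $A_i$ by a nearly shortest \emph{walk}. The graph $C_{i,j}$ will do so by a single \emph{edge}.

\begin{definition}\label{rec}
The \emph{initial} graphs are $F_{0,j}=\Prune_{0,j}(G)$ for $1\le j\le J$, where the weights of $G$ are first rounded. The other graphs are
\begin{align*}
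F_{p,j}&=\Prune_{p,j}\bigl(\Power_{i,j}(F_{i,j}\cup C_{i,p})\bigr)
 &&\text{for }0<p<j,\ i=\max\{0,2p-j\},\\
C_{j-1,j}&=\Power_{j-1,j}(F_{j-1,j}),\\
C_{i,j}&=\Power_{i,j}(F_{i,j}\cup C_{i,p}\cup C_{p,j})
 &&\text{for }j-i\ge2,\ p=\lceil(i+j)/2\rceil.
\end{align*}
The graphs on a right-hand side are the \emph{operands} of the graph on the left. The \emph{span} of $F_{i,j}$ or $C_{i,j}$ is $j-i$.
\end{definition}

A graph of span $k$ has operands of span at most $2k$, and it will cost $O(\ell^2k)$ to compute from them. The total span of all the graphs is large, but every chain of dependencies is cheap.

\begin{lemma}\label{chain}
Put $\phi(F_{0,j})=0$, $\phi(F_{i,j})=i+3j$ for $i>0$, and $\phi(C_{i,j})=6j-2i$. If $Y$ is an operand of $X$, then $\phi(X)-\phi(Y)$ is at least the span of $X$. Hence the recursion is acyclic, and the spans of the non-initial graphs on any chain of operands sum to at most $6J$.
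\end{lemma}

The operands of a graph are computed separately, so we must keep their errors from multiplying. To this end, for $\alpha\ge1$, define the \emph{$\alpha$-length} of a walk $P$ in $H$ as
$$\|P\|_\alpha=\sum_{uv\in P}\max\{d(u,v),\,w_H(uv)/\alpha\}.$$
It is at least the distance between the ends of $P$, and $w_H(P)\le\alpha\|P\|_\alpha$.

\begin{definition}
The graph $F_{i,j}$ is \emph{$\alpha$-correct} if, for every $j$-close pair $x,y\in A_i$, it has an $x$-$y$ walk within $A_i$ of $\alpha$-length at most $(1+\eta)^id(x,y)$.

The graph $C_{i,j}$ is \emph{$\alpha$-correct} if, for every $j$-close pair of distinct $x,y\in A_i$, it has an edge $xy$ of weight at most $\alpha\,d(x,y)$.
\end{definition}
Both properties persist when $\alpha$ increases. The next lemma moves a walk to a sparser sample.

\begin{lemma}\label{detour}
Let the seed be good and $i<p<j$. Suppose $F_{i,j}$ and $C_{i,p}$ are $\alpha$-correct. Then every $j$-close pair $x,y\in A_i$ is joined in $F_{i,j}\cup C_{i,p}$ by a walk within $A_i$ of $\alpha$-length at most $(1+\eta)^{i+1}d(x,y)$. This walk can be cut at vertices of $A_p$ into pieces with at most $g^2$ edges each.
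\end{lemma}

Lemmas~\ref{power}, \ref{chain} and \ref{detour} give the approximation guarantee.
\begin{lemma}\label{correct}
For a good seed, $C_{0,J}$ is $(1+\epsilon)$-correct.
\end{lemma}

Lemma~\ref{chain} also bounds both the parallel schedule and the stack of a recursive evaluation.
\begin{lemma}\label{implement}
Given the sets $R_{\kappa,i}$, an EREW PRAM computes $C_{0,J}$ in time $O(\ell L)$ with $(m+n)g^{O(J)}$ processors. Moreover, for any seed, the following task is solvable within $\ell L$: list the edges of $C_{0,J}$, each with a walk in $G$ that has the same ends and no greater weight.
\end{lemma}

Trying all seeds and scaling the weights yields the main result.
\begin{theorem}\label{main}
Let $G$ have nonnegative integer weights written in binary, let $N$ be the input length, and let $1/N\le\epsilon\le1/2$. The following problems are solvable within $\log N\cdot\log(\epsilon^{-1}\log N)$.
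\begin{itemize}
\item[1.] For every connected pair $x,y$, output an $x$-$y$ path of weight at most $(1+\epsilon)d(x,y)$.
\item[2.] For connected $G$ and a given root, output a $(1+\epsilon)$-approximate shortest path tree.
\end{itemize}
\end{theorem}

Approximating the distance across many parallel routes computes an OR, so deterministic exclusive-write time $\Omega(\log N)$ is necessary \cite{CDR86}. At accuracy $1/\log N$, the remaining factor is tied to directed reachability.

\begin{theorem}\label{tight}
If distances in unweighted undirected graphs can be approximated within $1+1/\log N$ in deterministic space $o(\log N\log\log N)$, then directed reachability is decidable in deterministic space $o(\log^2n)$. The same implication holds for deterministic EREW time with polynomially many processors.
\end{theorem}

\section{Reducing the number of processors}\label{few}
Stopping the recursion when $g^J$ is a small power of $n$ gives distances inside small balls with few processors. A constant number of such runs produces a hopset in the sense of \cite{Coh00,EN19}. This is a set of sound edges whose addition lets every distance be approximated by a walk with few edges, here a constant number.

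\begin{theorem}\label{work}
Fix $\epsilon,\delta,c>0$. Let $G$ be given as an edge list with integer weights between $1$ and $n^c$, and let $s\in V$. A randomized EREW PRAM with $O((m+n)n^\delta)$ processors computes numbers $D(v)\ge d(s,v)$, for all $v\in V$, in time $O(\log n\log\log n)$. With probability $1-O(1/n)$, all of them satisfy $D(v)\le(1+\epsilon)d(s,v)$.
\end{theorem}

\section{A parallelized $(1+\epsilon)$-approximation for MRCT}\label{secmrct}
In the PROCT problem, each vertex has a requirement $\rho(v)\ge0$, and a spanning tree $T$ costs $\sum_{u,v}\rho(u)\rho(v)d_T(u,v)$. MRCT is the case $\rho\equiv1$. We may assume that $\rho$ is not identically zero and normalize it to a probability distribution $\mu$. The cost of $T$ is then proportional to
$$\text{cost}(T)=\sum_{e\in T}w(e)\,s_e(1-s_e),$$
where $s_e$ is the $\mu$-mass of either component of $T-e$.

As is customary for concave network costs, we replace $s(1-s)$ by a tangent line. This turns the problem into a shortest path problem in which a few paths have discounted weights.

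\begin{lemma}\label{discount}
Let $k$ be a positive integer and $\theta>0$. There are a root $z$ and at most $2k$ triples $(a_i,b_i,x_i)$, with $a_i,b_i\in V$ and $x_i\in(0,1/2]$ a multiple of $1/k$, for which the following holds.

Let $P_i$ be any $a_i$-$b_i$ path of weight at most $(1+\theta)d(a_i,b_i)$. Let $y_e$ be the largest $x_i$ with $e\in P_i$, or $0$ if there is none. Put $w'(e)=(1-2y_e)w(e)$. Then every $(1+\theta)$-approximate shortest path tree for $w'$ rooted at $z$ has cost, under $w$, at most $(1+\theta)^2(1+4/k)$ times the optimum.
\end{lemma}

\begin{theorem}\label{mrct}
Fix $\epsilon>0$. For connected graphs with nonnegative integer weights and requirements written in binary, $(1+\epsilon)$-approximating MRCT and PROCT is solvable within $\log N\log\log N$.
\end{theorem}
Here the degree of the polynomial bounding the number of processors depends on $\epsilon$.

\section{The SROCT and weighted $2$-MRCT problems}\label{secsroct}
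The SROCT objective is $\sum_{u,v}(\rho(u)+\rho(v))d_T(u,v)$. The weighted $2$-MRCT objective is $\sum_v(\lambda d_T(s_1,v)+d_T(s_2,v))$, where the sources $s_1,s_2$ and a rational $\lambda\ge1$ are part of the input. Wu, Chao and Tang \cite{WCT00a} showed that the best shortest path tree is a $2$-approximation for SROCT. That bound covers both objectives and tolerates approximate trees.

\begin{theorem}\label{sroct}
Fix $\epsilon>0$. For connected graphs with nonnegative integer weights and requirements written in binary, $(2+\epsilon)$-approximating SROCT and weighted $2$-MRCT is solvable within $\log N\log\log N$.
\end{theorem}

\section{Conclusion}\label{concl}
A fixed relative error suffices to bring undirected shortest paths and minimum routing cost trees down to $O(\log N\log\log N)$ exclusive-write time, or space. For fixed $\epsilon$, we have neither removed the factor $\log\log N$ nor shown it to be necessary. Theorem~\ref{tight} applies only to vanishing error. Our sequential algorithm is not shown to run in polynomial time, and the PRAM bound does not give bounded fan-in circuits of the same depth.

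\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{sample}.]
Name the vertices by $L$-bit strings. Let $h:V\to\{0,1\}^{\ell J}$ be a random affine map over $GF(2)$ with a Toeplitz matrix. It is described by $O(L)$ bits, and its values are uniform and pairwise independent. Let $R_i$ be the set of vertices whose hash value begins with $\ell i$ zeros.

Call $v$ \emph{crowded} if $|R_i\cap N_j(v)|>g^{j-i+4}$ for some $0\le i<j\le J$. Conditioned on $h(v)$, the expectation of $|R_i\cap N_j(v)|$ is at most $1+g^{j-i+1}$. By Markov's inequality, $v$ is crowded with conditional probability at most $2J^2/g^3$.

Fix $x$ and $p\ge1$ with $r_p(x)$ finite. Let $U$ consist of $g^{p+1}$ vertices within distance $r_p(x)$ of $x$. The size of $U\cap R_p$ has mean $g$ and variance at most $g$, so it is zero with probability at most $1/g$. The expected number of crowded vertices in $U\cap R_p$ is at most $2J^2/g^2$. Thus, for at least half of the maps $h$, the set $U\cap R_p$ contains an uncrowded vertex.

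Use Fact~\ref{walks} to generate $\Gamma=O(L)$ maps $h_\kappa$ so that all of them fail for $(x,p)$ with probability at most $n^{-3}$. Let $R_{\kappa,i}$ be the set $R_i$ for $h_\kappa$. For $i\ge1$, let $A_i$ contain $v$ if, for some $\kappa$, it lies in $R_{\kappa,i}$ and is uncrowded under $h_\kappa$. These sets are nested and satisfy item 1. For $i=0$, item 1 follows from $|N_j(v)|<g^{j+1}$. A union bound over the at most $n^2$ pairs $(x,p)$ gives item 2.

The same proof works when the $h_\kappa$ are independent, fully random maps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{power}.]
For item 1, let the edge be $uv$, with weight $\omega$. Take the color $\kappa$ that Lemma~\ref{sample} supplies for $v\in A_i$. By soundness, each neighbor $z$ of $u$ with $w_H(uz)\le\omega$ has $d(v,z)\le2\omega$. Since $2\omega\le2r_j(x)/3$ and $r_j(v)\ge5r_j(x)/6$, we have $z\in N_j(v)$. This also holds when the radii are infinite. At most $g^{j-i+4}$ such vertices lie in $R_{\kappa,i}$, so $u$ keeps $v$. Symmetrically, $v$ keeps $u$.

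For item 2, we show by induction that after $a$ repetitions the assertion holds with $a$ in place of $t$. The case $a=0$ is immediate. Split a subwalk with at most $2^a$ edges into two parts with at most $2^{a-1}$ edges each. Each part either has equal ends or is represented by an edge after $a-1$ repetitions. Squaring therefore gives an edge of weight at most $(1+\eta)^a\omega\le2\omega\le r_j(x)/3$. It survives by item 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{chain}.]
Consider $F_{p,j}$. If $i=2p-j>0$, then $\phi(F_{i,j})=\phi(C_{i,p})=2p+2j$, which is $\phi(F_{p,j})-(j-p)$. If $i=0$, then $2p\le j$, and both operands have potential at most $6p\le2p+2j$.

Now consider $C_{i,j}$, with span $k$. The difference to $F_{i,j}$ is at least $3k$. If $k\ge2$, the difference to $C_{i,p}$ is $6\lfloor k/2\rfloor\ge k$, and the difference to $C_{p,j}$ is $2\lceil k/2\rceil\ge k$.

All potentials lie between $0$ and $6J$, which gives the last assertion.
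\end{proof}

\begin{proof}[Proof of Lemma~\ref{detour}.]
In this proof, length means $\alpha$-length. We use $(1+\eta)^J\le2$.

\emph{Steps.} Any walk in $F_{i,j}$ within $A_i$ can be divided into steps as follows. From the current vertex $u$, advance to the last position, at a vertex $z$, such that the part traversed has length at most $r_p(u)/24$. If the walk has not ended, traverse one more edge and call the step \emph{full}. Every step except possibly the last is full. A full step from $u$ has length greater than $r_p(u)/24$.

The pair $(u,z)$ is $p$-close. So the part from $u$ to $z$ can be replaced by an edge of $C_{i,p}$ of length $d(u,z)$, or deleted if $u=z$. After this \emph{compression}, each step has at most two edges and is no longer than before.

\emph{Reaching $A_p$.} Suppose that $u\in A_i$, that $r_p(u)$ is finite, and that $r_p(u)\le r_j(u)/28$. We claim that $F_{i,j}\cup C_{i,p}$ has a walk within $A_i$ from $u$ to $A_p$, with length at most $4r_p(u)$ and $O(L)$ edges.

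We proceed in rounds, starting from $u$. A round that starts at $u'$, with $R=r_p(u')$, will have length at most $2R$. It will end either in $A_p$ or at a vertex where $r_p<R/2$. Inductively, then, $d(u,u')\le4r_p(u)$, and so $r_j(u')\ge24r_p(u)\ge24R$.

To carry out the round, take $v\in A_p$ with $d(u',v)\le R$, using Lemma~\ref{sample}. The pair $(u',v)$ is $j$-close, so $F_{i,j}$ joins it by a walk within $A_i$ of length at most $2R$. Follow the compressed steps of this walk until it ends, or until the next step starts at a vertex where $r_p<R/2$. Each full step taken had length greater than $R/48$ before compression. Hence the round has at most $97$ steps. Finite radii lie between $1$ and $n^{c+1}$, so there are $O(L)$ rounds. Their lengths sum to at most $4r_p(u)$, proving the claim.

\emph{Detours.} Let $P$ be the $x$-$y$ walk guaranteed in $F_{i,j}$. Its length is at most $2d(x,y)\le r_j(x)/12$. Divide its full steps into consecutive groups of $q=192g$ steps, leaving fewer than $q$ over. In a group of length $\omega$, let $u$ be the start of a shortest step. Then
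$$r_p(u)<24\omega/q=\eta\omega/8.$$
This is finite and at most $r_j(x)/96$, while $r_j(u)\ge11r_j(x)/12$. So the claim applies to $u$. Insert at $u$ the walk to $A_p$ followed by its reverse. This adds length at most $8r_p(u)\le\eta\omega$.

Do this in every group and compress all steps of $P$. The resulting walk has length at most $(1+\eta)\|P\|_\alpha$. Cut it at the turning points of the detours. Each piece contains at most $2q$ steps and two halves of detours. It therefore has at most $4q+O(L)\le g^2$ edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{correct}.]
Put $\gamma=(1+\eta)^{J+t}$ and $\alpha_X=\gamma^{\phi(X)+1}$. Since $(J+t)(6J+1)=O(L^2)$ and $\eta\le(\epsilon/L)^3$, we have $\alpha_X\le1+\epsilon$ for large $n$. We prove by induction on $\phi$ that every graph $X$ is $\alpha_X$-correct.

For $F_{0,j}$, take a shortest path between a $j$-close pair. Its rounded edges survive by Lemma~\ref{power}, and its $\gamma$-length is its original weight.

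Let $X$ be non-initial, with second index $j$, and put $\alpha=\alpha_X/\gamma$. Its operands are $\alpha$-correct by Lemma~\ref{chain} and the induction hypothesis. Fix a $j$-close pair $(x,y)$ for which $X$ must provide a walk or an edge. Each $x$-$y$ walk that we construct in the operands will have $\alpha$-length at most $2d(x,y)\le r_j(x)/12$. Its weight is then at most $r_j(x)/6$, so Lemma~\ref{power} applies.

\emph{Case $X=F_{p,j}$.} Take the walk of Lemma~\ref{detour}. All its pieces have both ends in $A_p$. Discard those with equal ends. Each other piece $Q$ gives an edge of $\Power_{i,j}(F_{i,j}\cup C_{i,p})$ of weight at most
$$(1+\eta)^t\alpha\|Q\|_\alpha\le r_j(x)/3.$$
This edge survives $\Prune_{p,j}$ by item 1 of Lemma~\ref{power}, and its $\alpha_X$-length is at most $\|Q\|_\alpha$. These edges form a walk of $\alpha_X$-length at most $(1+\eta)^{i+1}d(x,y)\le(1+\eta)^pd(x,y)$.

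\emph{Case $X=C_{j-1,j}$.} Take the walk guaranteed in $F_{j-1,j}$ and remove its cycles. Give each vertex its color from Lemma~\ref{sample} at level $j-1$. For every vertex $v$ of the path, the whole path lies in $N_j(v)$. Thus each color occurs at most $g^5$ times, and the path has at most $\Gamma g^5\le2^t$ vertices. Lemma~\ref{power} gives an edge $xy$ of weight at most $(1+\eta)^{t+j-1}\alpha\,d(x,y)\le\alpha_Xd(x,y)$.

\emph{Case $X=C_{i,j}$ with $j-i\ge2$.} Take the walk of Lemma~\ref{detour} and traverse its first piece. While the walk has not ended, make the following move from the current cut vertex $u$. Let $z$ be the last cut vertex within $\alpha$-length $r_j(u)/24$ along the walk. If $z\ne u$, go to $z$ by an edge of $C_{p,j}$, which has $\alpha$-length $d(u,z)$. Then traverse the piece that follows $z$.

If $r_j(x)$ is infinite, there is at most one move. Otherwise, each move except the last covers more than $r_j(u)/24\ge11r_j(x)/288$ of the original $\alpha$-length. That length is at most $24r_j(x)/288$, so there are at most three moves.

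The new walk has no greater $\alpha$-length and at most $4g^2+3\le2^t$ edges. Lemma~\ref{power} gives an edge $xy$ of weight at most $(1+\eta)^{t+i+1}\alpha\,d(x,y)\le\alpha_Xd(x,y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{implement}.]
Each non-initial graph is obtained from its operands by $O(\ell)$ unions, squarings and prunings. By Lemma~\ref{chain}, any chain of dependent operations has $O(\ell J)=O(L)$ members. A squaring multiplies the largest weight by at most $4$. Hence all weights are $n^{O(1)}$, and a rounded weight can be stored in floating-point form with $O(\ell)$ bits.

\emph{Representation.} We give each vertex ports $1,\ldots,\Delta$ and call $\Delta$ the width. Some ports are unused. The others are paired by an involution $(u,a)\leftrightarrow(v,b)$, and each pair has a weight. The represented graph ignores loops and takes the lightest of parallel edges.

A union places the ports of its arguments side by side. The ports of a square are the sequences of one or two ports followed along a walk, and reversing the walk gives the involution.

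For a pruning, call a port at $u$ \emph{principal} if it leads to some $v\ne u$ and minimizes (weight, port number) among the ports from $u$ to $v$. The new ports at $u$ are the principal ports to the neighbors that $u$ keeps, numbered in order. The new port from $u$ to $v$ is paired with the new port from $v$ to $u$ if the latter exists, and is unused otherwise.

In the computation of a non-initial graph of span $k$, all widths are $g^{O(k)}$.

\emph{Parallel time.} The initial graphs take $O(L)$ time, by sorting adjacency lists and taking prefix sums for each color.

Consider a later operation with widths at most $\Delta=g^{O(k)}$. Each vertex makes one copy of its port table and color bits for each port, and sends it across that port. The accesses are exclusive because the pairing is an involution. This suffices for a square, and a union is local. For a pruning, each vertex compares all pairs of its ports, for each color, and counts with binary trees. It then sends across each port whether it keeps that neighbor, together with the new port number. Each operation takes $O(k\ell)$ time and $g^{O(k)}$ processors per vertex. Copying a finished graph for its $O(J^2)$ users takes $O(\ell)$ further time.

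Thus a graph of span $k$ takes $O(\ell^2k)$ time. By Lemma~\ref{chain}, we can schedule each $X$ to finish at time $O(L)+c_0\ell^2\phi(X)$, for a constant $c_0$. The total time is $O(L+\ell^2J)=O(\ell L)$, with $(m+n)g^{O(J)}$ processors.

Every edge expands recursively into a walk of $G$ of no greater weight. Since the weights of $G$ are at least $1$, this walk has $n^{O(1)}$ edges. Store with each edge its one or two constituents and the number of edges in its expansion. A processor with a private copy of all tables can then find any specified edge of any expansion in $O(L)$ steps. Polynomially many copies take $O(L)$ time to make.

\emph{Space.} Keep one global register for the current vertex. For each operation, we implement a procedure $\text{STEP}(a)$ on its output graph. If port $a$ is unused, the procedure says so and leaves the current vertex unchanged. Otherwise it moves the current vertex across the port and returns the weight and the opposite port. Calling it on the returned port undoes the move. In $G$, the port from $u$ to $v$ is simply the name of $v$.

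For a union, STEP calls the appropriate argument. For a square, it makes one or two moves, undoing the first if the second port is unused.

For a pruning, note that we can inspect the far end of an old port and come back while storing only a port number. In this way we test its membership in $R_{\kappa,i}$, or read one bit of its name. Comparing names bit by bit tests whether a port is a loop, and whether two ports have the same far end. A constant number of nested loops over ports, colors and bit positions therefore decides which ports are principal and kept, and finds their new numbers.

To execute STEP, find the requested principal port and cross it. At the far end, find the principal port that leads to the same vertex as the returned port. If it is kept, return its new number and weight. Otherwise go back and report that the port is unused.

No vertex name is stored across a recursive call, except as a port of $G$. An operation belonging to a non-initial graph of span $k$ thus has a stack frame of $O(k\ell)$ bits. The initial pruning at the bottom of the stack uses $O(L)$ bits. Hashing and arithmetic share $O(L)$ scratch bits. The stack is always a chain of dependent operations, so Lemma~\ref{chain} bounds its size by $O(L+\ell^2J)=O(\ell L)$.

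To list $C_{0,J}$, try all its ports at every vertex. To print the expansion of a used port, find its constituents as above and print their expansions recursively, moving the current vertex along. This uses the same frames.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}.]
First suppose that the weights are positive and polynomially bounded. Take $J=\lceil L/\ell\rceil$ and apply Lemma~\ref{implement} to each of the polynomially many seeds. For each pair, retain the lightest walk found. By Lemmas~\ref{sample} and \ref{correct}, every connected pair receives a $(1+\epsilon)$-approximate walk.

For binary weights, put $\theta=\epsilon/3$ and pad $G$ with isolated vertices so that it has $N$ vertices. For each integer $a$ with $|a|\le N$, let $w_a(e)=\lfloor w(e)/2^a\rfloor+1$, and delete the edges with $w_a(e)>N^3$. Run the preceding algorithm on each of these graphs with accuracy $\theta$. For each pair, retain the walk that is lightest under $w$.

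If $D=d(x,y)$ is positive and finite, consider the $a$ with $2^a\le\theta D/N<2^{a+1}$. Every edge of a shortest path has $w_a(e)\le2N/\theta+1\le N^3$. The whole path has $w_a$-weight at most $D/2^a+N\le(1+\theta)D/2^a$. Since $w\le2^aw_a$, the returned walk has $w$-weight at most $(1+\theta)^2D\le(1+\epsilon)D$. If $D=0$, then $a=-N$ leaves exactly the zero-weight edges, and the returned walk has weight zero.

It remains to turn the walks from a root $s$ into a tree. Label each occurrence of a vertex on these walks by the pair (weight, number of edges) of the prefix ending there. For each $v\ne s$, choose an occurrence with the lexicographically least label, and make the preceding vertex the parent of $v$.

Least labels strictly decrease toward parents, so the parent edges form a tree on the component of $s$. By induction, the tree distance from $s$ to $v$ is at most the first coordinate of the least label of $v$. This is at most $(1+\epsilon)d(s,v)$. The construction takes logarithmic space and proves item 2. Applying it to every root gives the paths of item 1.
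\end{proof}

\begin{proof}[Proof of Theorem~\ref{tight}.]
Given a digraph on $n$ vertices, put $k=\lfloor\log n\rfloor$. Form an undirected graph with vertices $(v,i)$ for $0\le i\le k$. Join $(u,i)$ to $(v,i+1)$ if $u=v$ or $uv$ is an arc.

The distance from $(u,0)$ to $(v,k)$ is $k$ if $u$ reaches $v$ by at most $k$ arcs. Otherwise, by parity, it is at least $k+2$. The encoding length satisfies $n\le N\le n^{O(1)}$, so a $(1+1/\log N)$-approximation separates the two cases.

We can therefore compute the $k$th power of the reflexive adjacency relation in space, respectively time, $o(\log n\log\log n)$. Composing this map $\lceil\log n/\log k\rceil$ times gives the transitive closure at total cost $o(\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{work}.]
Let $S=\lceil n^\sigma\rceil$ for a small constant $\sigma>0$, and let $a^*=\lceil3/\sigma\rceil$. Choose a constant $\theta\in(0,1/2]$ with $(1+2\theta)^{a^*}\le1+\epsilon$. We construct sound graphs $G_a$, sets $V_a$ and constants $h_a$ with the following property.
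\begin{itemize}
\item[$(*)$] Every connected pair $x,y$ is joined in $G_a$ by a walk of weight at most $(1+2\theta)^ad(x,y)$ that can be cut at vertices of $V_a$ into pieces with at most $h_a$ edges.
\end{itemize}
Start with $G_0=G$, $V_0=V$ and $h_0=1$.

We use truncated lists as in \cite{CDKL19}. For a target set $U$, the \emph{$h$-list} of $x$ holds the first $S$ targets reachable by at most $h$ edges, or all of them if there are fewer. Targets are ordered by the least weight of such a walk and then by name. If $x\in U$, it counts with weight zero.

The $(h+1)$-list of $x$ is obtained from the $h$-lists of $x$ and its neighbors. When every vertex is a target, the $2h$-list of $x$ is obtained from the $h$-lists of the members of its own $h$-list. In both cases, if a needed entry had been discarded, the $S$ entries preceding it would give $S$ targets preceding the one in question. Either update takes $O(\log n)$ time by sorting.

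\emph{Local distances.} Define $H$ on $V_a$ by letting $w_H(xy)$ be the least weight of a $G_a$-walk with at most $h_a$ edges. We compute only the subgraph $H'$ that joins each $x\in V_a$ to the other members of its $h_a$-list for $U=V_a$. Let $r(x)$ be the least radius at which the ball around $x$ in $H$ has at least $S$ vertices, or $\infty$ if there is none.

Suppose a shortest $H$-path from $x$ has a first edge $uv$ outside $H'$. Then the list of $u$ gives $S$ vertices within $H'$-distance $d_H(x,v)$ of $x$, so $d_H(x,v)\ge r(x)$. It follows that $H$ and $H'$ have the same radius $r(x)$, and the same distances from $x$ below $r(x)$.

Run the algorithm of Section~\ref{sp} on $H'$, padded to $n$ vertices. Use accuracy $\theta$, fully random hash maps, and the least $J\ge1$ with $g^{J+1}\ge S$. By Lemmas~\ref{correct} and \ref{implement}, this takes $O(\log n\log\log n)$ time and $nS^{O(1)}$ processors. With probability at least $1-1/n$, its output $C$ has an edge $xy$ of weight at most $(1+\theta)d_H(x,y)$ whenever that distance is positive, finite and at most $r(x)/24$.

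Walks in $H$ can now be divided into steps as in Lemma~\ref{detour}, using weight in place of length and $r$ in place of $r_p$. Compression by edges of $C$ increases weight by a factor of at most $1+\theta$.

\emph{The next sample.} We claim that each $x$ with finite $r(x)$ reaches $S$ vertices in $H'\cup C$ by walks with $O(\log n)$ edges and weight at most $4r(x)$.

Proceed in rounds. At a vertex $u$, consider shortest $H'$-paths to $S$ vertices within distance $r(u)$. If some step on one of these paths starts at a vertex where $r<r(u)/2$, move to the first such start on that path and begin a new round. Otherwise, follow all $S$ paths to their ends. In either case, each path followed takes at most $49$ compressed steps and has weight at most $2r(u)$. The radius halves between rounds, proving the claim.

Hence $O(\log\log n)$ list doublings in $H'\cup C$ give each such $x$ a list of $S$ vertices with weights at most $4r(x)$. Add the corresponding edges and $C$ to $G_a$ to obtain $G_{a+1}$. Form $V_{a+1}$ by keeping each vertex of $V_a$ independently with probability $(3\ln n)/S$. With probability at least $1-n^{-2}$, it meets all these lists.

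To verify $(*)$, view the part of the old walk between its first and last cuts as a walk in $H$. If there are no cuts, keep the old walk. Group the full steps in groups of $q=\lceil192/\theta\rceil$. In a group of weight $\omega$, the start $u$ of a lightest step satisfies $8r(u)\le\theta\omega$. Insert there a round trip to $V_{a+1}$ with at most two edges and weight at most $8r(u)$. After compression, the total weight has grown by a factor of at most $1+2\theta$. Expanding the edges of $H$ gives $(*)$ with $h_{a+1}=(4q+4)h_a$.

\emph{Finishing.} The expected size of $V_{a^*}$ is at most $1/n$ for large $n$. When it is empty, the walks in $(*)$ have at most $h_{a^*}=O(1)$ edges. That many Bellman--Ford rounds in $G_{a^*}$ give the estimates, and soundness gives $D(v)\ge d(s,v)$ in all cases.

There are constantly many phases, so the weights remain polynomially bounded and the failure probability is $O(1/n)$. The processor count is $(m+n)S^{O(1)}$, with an absolute constant in the exponent. Choosing $\sigma$ small enough completes the proof.
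\end{proof}

\begin{proof}[Proof of Lemma~\ref{discount}.]
Root an optimal tree $T^*$ at a $\mu$-centroid $z$. The mass $s_e^*$ below each edge is then at most $1/2$. Put $x_e=\lfloor ks_e^*\rfloor/k$. The edges with $x_e>0$, together with $z$, form a subtree $K$.

At each vertex of $K$ other than $z$, subtract the values $x_e$ of the child edges from that of the parent edge. The difference is a nonnegative multiple of $1/k$, and the differences sum to at most $1$. So at most $k$ vertices have a positive difference. These include all leaves of $K$ other than $z$, so at most $k$ vertices have two or more children in $K$.

Cut $K$ at $z$ and at the vertices of these two kinds. This gives at most $2k$ paths $Q_i$, and $x_e$ has a constant value $x_i$ on each. Let $a_i,b_i$ be the ends of $Q_i$.

Given the paths $P_i$, let $d'$ denote distance in $G$ under $w'$, and put
$$\Phi=\sum_{e\in E}y_e^2w(e)+\sum_v\mu(v)d'(z,v).$$
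We have $s(1-s)\le y^2+(1-2y)s$, because the difference is $(s-y)^2$. Apply this to each edge of a $(1+\theta)$-approximate shortest path tree $T$, with $s$ the mass below the edge and $y=y_e$. Summing gives $\text{cost}(T)\le(1+\theta)\Phi$.

The first sum in $\Phi$ is at most $(1+\theta)\sum_ix_i^2w(Q_i)$. To bound the second, route each $v$ to $z$ along $T^*$, replacing every completely traversed $Q_i$ by $P_i$. Note that $w'(P_i)\le(1+\theta)(1-2x_i)w(Q_i)$ and $w'\le w$.

The mass $m_i$ that traverses all of $Q_i$ is the mass below its lowest edge, so $m_i\ge x_i$. An edge $e\in Q_i$ therefore contributes to $\Phi$ at most $(1+\theta)w(e)$ times
$$x_i^2+(1-2x_i)m_i+(s_e^*-m_i)\le s_e^*-x_e^2.$$
The same bound holds for edges of $T^*$ outside $K$, where $x_e=0$. Finally,
$$s_e^*-x_e^2\le s_e^*(1-s_e^*)+2s_e^*/k\le(1+4/k)\,s_e^*(1-s_e^*).$$
Hence $\Phi\le(1+\theta)(1+4/k)\,\text{cost}(T^*)$.
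\end{proof}

\begin{proof}[Proof of Theorem~\ref{mrct}.]
Choose constants $k$ and $\theta\le1/2$ with $(1+\theta)^2(1+4/k)\le1+\epsilon$. Compute $(1+\theta)$-approximate paths for all pairs by Theorem~\ref{main}.

There are polynomially many choices of a root and at most $2k$ triples. For each choice, form the nonnegative integer weights $kw'$ and apply Theorem~\ref{main} again to obtain a tree. The costs of these trees can be computed and compared in logarithmic space. By Lemma~\ref{discount}, the cheapest has the required ratio.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sroct}.]
Unless it is identically zero, each objective is proportional to $\sum_{u,v}\mu(u)\nu(v)d_T(u,v)$ for two probability distributions. Here $\nu$ is uniform. The distribution $\mu$ is proportional to $\rho$ for SROCT, and to masses $\lambda$ and $1$ at the two sources for weighted $2$-MRCT.

Root an optimal tree at a centroid $z$ for $(\mu+\nu)/2$. Let $a_e$ and $b_e$ be the $\mu$-mass and $\nu$-mass below $e$, so that $a_e+b_e\le1$. The optimum is $\sum_ew(e)(a_e+b_e-2a_eb_e)$. Since $4a_eb_e\le(a_e+b_e)^2\le a_e+b_e$, this is at least
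$$\frac12\sum_ew(e)(a_e+b_e)\ge\frac12\sum_v(\mu(v)+\nu(v))\,d(z,v).$$

By the triangle inequality through $z$, a $(1+\epsilon/2)$-approximate shortest path tree rooted at $z$ costs at most $(1+\epsilon/2)\sum_v(\mu(v)+\nu(v))d(z,v)$. Compute such a tree for every root by Theorem~\ref{main}, and output the cheapest.
\end{proof}

\end{document}
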